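# Huber-robust likelihood ratio tests with a data-dependent contamination level

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber's truncated likelihood ratio is the log-optimal e-value for testing between two contaminated hypotheses, but it is tuned to a contamination level fixed before the data are seen. We determine the cost of choosing that level afterwards. For a test with fixed sample size and significance level, there is none. Whenever a least favourable distribution (LFD) pair exists, the supremum of Huber's statistic over all levels above the true one reaches $1/\alpha$ with probability at most $\alpha$, even under sequentially adaptive contamination. With optional stopping, the same rule can have type-I error arbitrarily close to one. We show that the supremum over levels at least $\epsilon$ becomes an e-process after division by $2+\pi+\frac32\log(1/\epsilon)$ for total variation (TV) neighbourhoods, and by $2+4/\sqrt\epsilon$ for contamination neighbourhoods. Neither constant depends on the hypotheses or the sample size. The resulting losses in expected log-evidence, $\log\log(1/\epsilon)$ and $\frac12\log(1/\epsilon)$, are minimax optimal up to additive constants. For TV neighbourhoods of arbitrary convex hypotheses, where no LFD pair need exist, we construct e-values with the same $\log\log(1/\epsilon)$ loss.

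## 1 Introduction

A robust test protects against a stated amount of contamination, and in applications that amount is usually a guess. It is natural to try several values and report the largest at which the null is still rejected. The report then says that either the null is false or the data are more contaminated than this. We ask whether such a report keeps its error guarantee, and what must be paid when it does not.

Let $\mathcal P_0,\mathcal P_1$ be nonempty sets of distributions on a measurable space $\Omega$. For a radius $t\in(0,1)$, put $\mathcal P_j^t=\bigcup_{P\in\mathcal P_j}B(P,t)$, where

$$B(P,t)=\{Q:D_{\rm TV}(P,Q)\le t\}\qquad\text{or}\qquad B(P,t)=\{(1-t)P+tH: H\text{ arbitrary}\}.$$

We call these the *TV model* and the *contamination model*. The data are $X_1,X_2,\dots$. Following Saha and Ramdas [16], we allow contamination to depend on the past: $\mathcal H_j^t$ is the set of joint laws under which every conditional law of $X_n$ given $X_1,\dots,X_{n-1}$ lies in $\mathcal P_j^t$.

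### 1.1 Huber's test and a data-dependent radius

Let $P_0\in\mathcal P_0$ and $P_1\in\mathcal P_1$ be distinct, with densities $p_0,p_1$ and likelihood ratio $L=p_1/p_0\in[0,\infty]$. They form an LFD pair if

$$P(L>\ell)\le P_0(L>\ell),\qquad Q(L>\ell)\ge P_1(L>\ell)\qquad\text{for all }P\in\mathcal P_0,\ Q\in\mathcal P_1,\ \ell\ge0.$$

Write $\Delta=D_{\rm TV}(P_0,P_1)$. In the TV model, for $t<\bar t:=\Delta/2$, Huber's truncation levels $a_t<1<b_t$ solve

$$\int(p_1-b_tp_0)_+=t(1+b_t),\qquad \int(a_tp_0-p_1)_+=t(1+a_t).\tag{1}$$

In the contamination model, for $t<\bar t:=\Delta/(1+\Delta)$ and $\eta=t/(1-t)$, they solve

$$\int(p_1-b_tp_0)_+=\eta b_t,\qquad \int(a_tp_0-p_1)_+=\eta.\tag{2}$$

The interval $[a_t,b_t]$ shrinks continuously to $\{1\}$ as $t\uparrow\bar t$. We set $a_t=b_t=1$ for $t\ge\bar t$. Huber's statistic is

$$R_{n,t}=\prod_{i=1}^n f_t(L(X_i)),\qquad f_t(\ell)=\max\{a_t,\min\{b_t,\ell\}\}.$$

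For each fixed $t$, rejecting when $R_{n,t}\ge1/\alpha$ is valid under $\mathcal H_0^t$ at any stopping time. Saha and Ramdas [16, Section 1.1] caution that the radius must not be selected using the data.

Although the nulls are nested, validity at each radius does not give simultaneous validity, because $R_{n,t}$ is not monotone in $t$. When testing $N(0,1)$ against $N(1,1)$, one observation far to the left can make $R_{n,t}$ tiny for small $t$ and leave it large for moderate $t$. Each radius therefore offers another chance to reject falsely. If the true radius is $\epsilon$, the quantity to control is

$$R^*_{n,\epsilon}=\sup_{t\ge\epsilon}R_{n,t}.$$

### 1.2 Background on e-values, e-processes, growth rate and regret

An *e-value* for a null is a nonnegative statistic with mean at most one under that null. A nonnegative adapted process $(F_n)$ is an *e-process* if $F_\tau\mathbf 1\{\tau<\infty\}$ is an e-value for every stopping time $\tau$. Under the null, an e-process ever reaches $1/\alpha$ with probability at most $\alpha$. Nonnegative supermartingales starting at one, called *test supermartingales*, are examples.

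With the radius known, the optimal worst-case growth rate [5] is

$$r(t)=\sup_{E}\ \inf_{Q\in\mathcal P_1^t}\mathbb E_Q\log E,$$

where $E$ ranges over one-observation e-values for $\mathcal P_0^t$. We use the following known result ([8, 9] and [16, Theorems 2.1 and 3.1]). If an LFD pair exists, then $(R_{n,t})_n$ is a test supermartingale for $\mathcal H_0^t$, and

$$\inf_{\mathbf Q\in\mathcal H_1^t}\mathbb E_{\mathbf Q}\log R_{n,t}=n\,r(t).\tag{3}$$

**Definition 1.1.** Let $\epsilon>0$ be the smallest radius under consideration. A family $(F_{n,t})_{t\ge\epsilon}$ is a *post-hoc e-value* at sample size $n$ if, for every $s\ge\epsilon$, the statistic $\sup_{t\ge s}F_{n,t}$ is an e-value for $\mathcal H_0^s$. It is a *post-hoc e-process* if these suprema are e-processes. Its *regret* is

$$\operatorname{Reg}_n(F)=\sup_{t\ge\epsilon}\Big\{n\,r(t)-\inf_{\mathbf Q\in\mathcal H_1^t}\mathbb E_{\mathbf Q}\log F_{n,t}\Big\}.$$

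For any radius $\hat t$ selected from the data, the definition gives $\mathbb E[F_{n,\hat t}\mathbf 1\{\hat t\ge s\}]\le1$ under $\mathcal H_0^s$. The indicator expresses that the report makes no claim about contamination exceeding $\hat t$. The regret is the evidence lost relative to having fixed the radius in advance.

### 1.3 Related work

Huber [8, 9] derived the LFD pairs for both models. Saha and Ramdas [16] proved their log-optimality and extended them to composite hypotheses and adaptive contamination. Their later paper [17] adapts to an unknown alternative on a finite alphabet. In both papers, as in the robust confidence sequences of [18], the null radius is fixed.

The closest work on data-dependent robustness is that of Khosravi and Huo [11]. They certify how many corrupted records a claim about a bounded mean can withstand, by discounting a fixed grid of bets, and their certified number grows at nearly the optimal rate. Section 4 uses discounting of the same kind. Inouzhe Valdes [10] obtains lower confidence bounds on TV contamination by betting. Koobs and Koning [12] use e-values to allow data-dependent equivalence margins. Luo and Gao [13] study confidence intervals under an unknown contamination level. To our knowledge, neither the joint behaviour of Huber's statistics across radii nor the minimax regret in Definition 1.1 has been studied.

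Section 2 is closest in method to Ming, Ramdas, Shen, Wang and Waudby-Smith [14]. They use demimartingales [15] to show that the betting fraction in $\prod_i(1-\lambda+\lambda E_i)$ can be optimized in hindsight at a fixed sample size. Their proof goes through elementary symmetric polynomials and uses the affine form of the bets. We use Harris' inequality [6, 2] under tilted measures, which also covers truncation. Section 3 bounds a supremum by integrating a derivative, an idea familiar from Davies [1].

### 1.4 Contributions

We first show that $R^*_{n,\epsilon}$ needs no correction when $n$ and $\alpha$ are fixed. Next, we bound its expectation at every stopping time by an explicit function of $\epsilon$ alone. This gives post-hoc e-processes that retain the optimal growth rate at every radius, with regret bounded in $n$.

We prove that no other construction improves these regrets in the worst case, beyond an additive constant. The two neighbourhood models behave differently here. Contamination neighbourhoods are the smaller ones, yet selecting their radius costs exponentially more nats. Finally, we obtain the TV bound for arbitrary convex hypotheses, with no dominating measure or dimension restriction.

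### 1.5 Paper outline

Section 2 treats fixed sample sizes. Section 3 treats e-processes and lower bounds. Both assume an LFD pair, and Section 4 drops that assumption. Section 5 concludes, and Appendix A contains the remaining proofs.

## 2 At a fixed sample size, the radius can be chosen for free

We begin with a maximal inequality for any monotone chain of bets.

**Lemma 2.1.** Let $Y_1,\dots,Y_n$ be independent with values in $[0,\infty]$. Let $g_1,\dots,g_K$ be bounded, positive, nondecreasing functions such that each ratio $g_{k+1}/g_k$ is nondecreasing and $\mathbb E g_k(Y_i)\le1$ for all $i,k$. Then

$$\mathbb P\Big(\max_{k\le K}\prod_{i=1}^n g_k(Y_i)\ge1/\alpha\Big)\le\alpha.$$

*Proof.* Put $M_k=\prod_i g_k(Y_i)/\mathbb E g_k(Y_i)$ and $A_k=\{\max_{j\le k}M_j\ge1/\alpha\}$. It suffices to show $\mathbb P(A_K)\le\alpha$.

Under the probability measure $M_k\,d\mathbb P$, the $Y_i$ remain independent and $M_{k+1}/M_k$ has mean one. Both this ratio and $\mathbf 1_{A_k}$ are coordinatewise nondecreasing. Harris' inequality states that bounded nondecreasing functions of independent variables have nonnegative covariance. Hence

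$$\mathbb E[M_{k+1}\mathbf 1_{A_k}]\ge\mathbb E[M_k\mathbf 1_{A_k}].$$

On $A_{k+1}\setminus A_k$ we have $M_{k+1}\ge1/\alpha$. By induction, $\mathbb E[M_k\mathbf 1_{A_k}]\ge\mathbb P(A_k)/\alpha$ for every $k$. The left side is at most one. ∎

The next lemma reduces adaptive contamination to independent data. Write $\eta_0=\epsilon/(1-\epsilon)$.

**Lemma 2.2.** Let $0<\epsilon<\bar t$, and let the law of the data lie in $\mathcal H_0^\epsilon$. In a filtration enlarged by independent randomization, there are adapted variables $Y_i\ge L(X_i)$, each independent of the past, with common tail

$$\mathbb P(Y>\ell)=\begin{cases}\min\{1,P_0(L>\ell)+\epsilon\}&\text{(TV)},\\ (1-\epsilon)P_0(L>\ell)+\epsilon&\text{(contamination)},\end{cases}\qquad 0\le\ell<\infty.$$

For $\epsilon\le t\le\bar t$, we have $\mathbb E f_t(Y)=1-\kappa_t$, where

$$\kappa_t=(t-\epsilon)(b_t-a_t)\quad\text{(TV)},\qquad \kappa_t=\frac{(\eta-\eta_0)(b_t-1)}{1+\eta_0}\quad\text{(contamination)}.\tag{4}$$

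*Proof.* By the LFD property, the displayed tail bounds the conditional tail of $L(X_i)$ given the past. Obtain $Y_i$ by applying the quantile function of $Y$ to the randomized conditional probability integral transform of $L(X_i)$.

Next,

$$\mathbb E_{P_0}f_t(L)=1-\int(p_1-b_tp_0)_++\int(a_tp_0-p_1)_+.$$

In the TV model this equals $1-t(b_t-a_t)$. Equation (1) implies $P_0(L\le a_t)\ge t$, so on $[a_t,b_t]$ the tail of $Y$ exceeds that of $L$ by exactly $\epsilon$. This adds $\epsilon(b_t-a_t)$ to the mean. In the contamination model, (2) gives $\mathbb E f_t(Y)=\{1-\eta(b_t-1)+\eta_0b_t\}/(1+\eta_0)$. ∎

**Theorem 2.3.** Suppose that an LFD pair exists. In either model, for every $n$, every $\epsilon,\alpha\in(0,1)$ and every $\mathbf P\in\mathcal H_0^\epsilon$,

$$\mathbf P\big(R^*_{n,\epsilon}\ge1/\alpha\big)\le\alpha.$$

*Proof.* The case $\epsilon\ge\bar t$ is trivial. Otherwise, replacing $L(X_i)$ by $Y_i$ can only increase each $R_{n,t}$. If $t<t'$, then $[a_{t'},b_{t'}]\subseteq[a_t,b_t]$, so $f_t/f_{t'}$ is nondecreasing. By (4), Lemma 2.1 applies to any finite set of radii in $[\epsilon,\bar t]$, listed in decreasing order. Continuity in $t$ gives $\mathbf P(R^*_{n,\epsilon}>x)\le1/x$ for all $x>1$. Let $x\uparrow1/\alpha$. ∎

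**Remark 2.4.** The largest rejecting radius $\hat t=\sup\{t:R_{n,t}\ge1/\alpha\}$, with $\sup\emptyset=0$, satisfies $\mathbf P(\hat t\ge\epsilon)\le\alpha$ under $\mathcal H_0^\epsilon$. It is therefore a lower confidence bound on the contamination needed to reconcile the data with the null. The theorem also helps when $\epsilon$ is known, since it enlarges the rejection region $\{R_{n,\epsilon}\ge1/\alpha\}$ while keeping level $\alpha$.

**Remark 2.5.** The LFD property was needed to remove adaptivity. For independent observations, Lemma 2.1 applies to nested truncations of any statistic, each normalized to be an e-value. This includes the robust numeraire of [16, Section 4.2].

## 3 Post-hoc e-processes when an LFD pair exists

### 3.1 The supremum over radii is an e-process up to a constant

One may optimize over the stopping time at a fixed radius, or over the radius at a fixed time. Doing both requires a correction. Define

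$$C(\epsilon)=\begin{cases}2+\pi+\frac32\log(1/\epsilon)&\text{(TV)},\\[2pt] 2+4/\sqrt\epsilon&\text{(contamination)}.\end{cases}$$

**Theorem 3.1.** If an LFD pair exists, then $R^*_{n,\epsilon}/C(\epsilon)$ is an e-process for $\mathcal H_0^\epsilon$. Consequently, $F_{n,t}=R_{n,t}/C(\epsilon)$ is a post-hoc e-process with $\operatorname{Reg}_n(F)=\log C(\epsilon)$ for all $n$.

For example, allowing every TV radius above $1\%$ costs less than $2.5$ nats, however long the experiment runs. The proof controls the derivative of $R_{n,t}$ in $t$ by an auxiliary supermartingale.

**Lemma 3.2.** Let $(E_i,D_i)$ be bounded, adapted and identically distributed, each pair independent of the past. Suppose that $E_i\ge0$ and

$$\mathbb E E_i=1-\kappa<1,\qquad \mathbb E[E_iD_i]=m,\qquad \mathbb E[E_iD_i^2]=v.$$

Put $\Pi_n=\prod_{i\le n}E_i$ and $S_n=\sum_{i\le n}D_i$. For every bounded stopping time $\tau$,

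$$\mathbb E[\Pi_\tau(S_\tau)_+]\le\tfrac12\sqrt V,\qquad V=v/\kappa+(m_+/\kappa)^2.$$

*Proof.* If $V=0$, then $E_iD_i=0$ and the claim is immediate. Otherwise, $(S+D)_+^2\le(S_++D)^2$ gives, for each real $S$,

$$\mathbb E\big[E_i\{(S+D_i)_+^2+V\}\big]-(S_+^2+V)\le-\kappa S_+^2+2mS_++v-\kappa V\le0.$$

Thus $\Pi_n\{(S_n)_+^2+V\}$ is a supermartingale starting at $V$. Conclude using $S_+\le(S_+^2+V)/(2\sqrt V)$. ∎

*Proof of Theorem 3.1.* The second assertion follows from the first, from (3), and from the fact that $C$ is decreasing. For the first, we may assume $\epsilon<\bar t$, take $\tau$ bounded, and replace $L(X_i)$ by $Y_i$.

The levels $a_t,b_t$ are Lipschitz on $[\epsilon,\bar t]$. Indeed, (1) or (2) expresses the radius as an absolutely continuous function of each level, with derivative bounded away from zero by the formulas below. We denote derivatives by dots and ignore the countably many $t$ at which a truncation level is an atom of $Y$ or of $L$ under $P_0$.

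Since $R_{\tau,\bar t}=1$, every $t^*\in(\epsilon,\bar t)$ satisfies

$$R^*_{\tau,\epsilon}\le R_{\tau,\epsilon}+\int_\epsilon^{t^*}(\dot R_{\tau,t})_+\,dt+1+\int_{t^*}^{\bar t}(-\dot R_{\tau,t})_+\,dt.$$

Apply Lemma 3.2 with $E_i=f_t(Y_i)$ and $D_i=\pm\partial_t\log f_t(Y_i)$. Omitting the subscript $t$, we have $m=\mp\dot\kappa$ and

$$v=\mathbb P(Y>b)\,\dot b^2/b+\mathbb P(Y\le a)\,\dot a^2/a.$$

It follows that

$$\mathbb E R^*_{\tau,\epsilon}\le2+\frac12\int_\epsilon^{t^*}\sqrt{\frac v\kappa+\Big(-\frac{\dot\kappa}\kappa\Big)_+^2}\,dt+\frac12\int_{t^*}^{\bar t}\sqrt{\frac v\kappa+\Big(\frac{\dot\kappa}\kappa\Big)_+^2}\,dt.\tag{5}$$

*TV model.* Put $u=t-\epsilon$, $y=P_0(L>b)+t$ and $z=P_0(L\le a)-t$. Equation (1) gives

$$by=P_1(L>b)-t,\qquad az=P_1(L\le a)+t,\qquad \dot b=-\frac{1+b}y,\qquad \dot a=\frac{1+a}z.$$

Hence $y,by,z,az$ all lie in $[t,1]$, and $y+z\le1$. In particular, $b/a\le\epsilon^{-2}$ and

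$$w:=\frac{\dot a}a-\frac{\dot b}b=\frac1y+\frac1{by}+\frac1z+\frac1{az}\le\frac4\epsilon.$$

Since $\mathbb P(Y>b)=y-u\le y$ and $\mathbb P(Y\le a)=z+u\le2z$,

$$v\le(1+b)|\dot b|/b+2(1+a)\dot a/a\le4bw.$$

Now define

$$x=\frac{ua}{b-a},\qquad \theta=\frac{ubw}{b-a},\qquad \theta'=\frac{u(\dot a-\dot b)}{b-a}.$$

Using (4), the bounds above and $1/y+1/z\ge4$, we obtain

$$\frac{d\log x}{dt}=\frac{1+\theta}u,\qquad \frac v\kappa\le\frac{4\theta}{u^2},\qquad \frac{\dot\kappa}\kappa=\frac{1-\theta'}u,\qquad 4x\le\theta'\le\theta\le\frac{4x}{\epsilon^3}.$$

The variable $x$ increases from $0$ to $\infty$. Choose $t^*$ where $x=1/4$, and change variables to $\log x$ in (5). Let $\phi(\theta)=2\sqrt\theta/(1+\theta)$, which increases on $(0,1]$ and decreases afterwards. There are three ranges.

- If $x\le\epsilon^3/4$, then $\theta'\le\theta\le4x/\epsilon^3\le1$. The integrand is at most $\phi(4x/\epsilon^3)$, whose integral is $\int_0^1\phi(\theta)\,d\theta/\theta=\pi$.
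- If $\epsilon^3/4<x<1/4$, the integrand is at most $\{4\theta+(\theta-1)_+^2\}^{1/2}/(1+\theta)\le1$. This range contributes at most $3\log(1/\epsilon)$.
- If $x\ge1/4$, then $\theta\ge\theta'\ge4x\ge1$. The integrand is at most $\phi(4x)$, whose integral is again $\pi$.

Substituting into (5) gives $2+\pi+\frac32\log(1/\epsilon)$.

*Contamination model.* The bound (5) is invariant under reparametrization, so use $\eta\in[\eta_0,\Delta]$. Put $y=P_0(L>b)+\eta$ and $z=P_1(L\le a)+\eta$. Equation (2) gives

$$by=P_1(L>b),\qquad z=aP_0(L\le a),\qquad \dot b=-b/y,\qquad \dot a=a/z.$$

Thus $1\le|\dot b|\le\eta_0^{-2}$, and so $\Delta-\eta\le b-1\le(\Delta-\eta)/\eta_0^2$. Also $(1+\eta_0)v\le b/y+1/z\le(b+1)/\eta_0$. Therefore

$$\frac v\kappa\le\frac3{\eta_0(\eta-\eta_0)(\Delta-\eta)},\qquad \int_{\eta_0}^\Delta\sqrt{v/\kappa}\,d\eta\le\pi\sqrt{3/\eta_0}.$$

Split at the midpoint of $[\eta_0,\Delta]$. On the first half, $\int(-\dot\kappa/\kappa)_+$ is at most the decrease of $\log(b-1)$, which is at most $\log(2/\eta_0^2)$. On the second half, $\int(\dot\kappa/\kappa)_+$ is at most the increase of $\log(\eta-\eta_0)$, which is $\log2$. Since $\eta_0\ge\epsilon$, the right side of (5) is at most

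$$2+\frac\pi2\sqrt{3/\epsilon}+\log(2/\epsilon)\le2+4/\sqrt\epsilon.\qquad∎$$

**Remark 3.3.** The constant does not depend on $P_1$. Mixtures of $R_{n,t}/C(\epsilon)$ over alternatives are therefore post-hoc e-processes too. This covers, for example, $N(0,1)$ against $\{N(\mu,1):\mu\ne0\}$.

**Remark 3.4.** A smallest radius need not be specified. Let $\epsilon_0=1$ and $\epsilon_k=2^{-2^k}$ for $k\ge1$. For $t\in[\epsilon_k,\epsilon_{k-1})$, divide $R_{n,t}$ by $k(k+1)C(\epsilon_k)$. Summing over $k$ proves validity for all positive radii. In the TV model, the loss at radius $t\to0$ is at most $\log\log(1/t)+2\log\log\log(1/t)+O(1)$.

### 3.2 No method pays less

The next theorem matches Theorem 3.1. It applies even to methods designed for a single sample size.

**Theorem 3.5.** There is a universal constant $c$ with the following property. For each sufficiently small $\epsilon$ and each model, there are simple hypotheses $P_0,P_1$ and a sample size $n$ such that every post-hoc e-value satisfies

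$$\operatorname{Reg}_n(F)\ge\begin{cases}\log\log(1/\epsilon)-c&\text{(TV)},\\[2pt] \frac12\log(1/\epsilon)-c&\text{(contamination)}.\end{cases}$$

Formula (4) explains the difference between the models. Overstating a TV radius lowers the null mean in proportion to the whole truncation range $b_t-a_t$. Overstating a contamination radius lowers it only in proportion to $b_t-1$, which can be much smaller. Many more distinct bets then remain almost fair.

In the TV model, fixing $\alpha$ does not remove the cost if optional stopping is allowed. Write

$$\tau_t=\inf\{n:R_{n,t}\ge1/\alpha\},\qquad \tau^*=\min_{t\ge\epsilon}\tau_t.$$

**Theorem 3.6.** Consider the TV model.

(a) There is a universal constant $c$ such that, for sufficiently small $\epsilon$ and $\epsilon\le\alpha\le(\log(1/\epsilon))^{-16}$, some simple hypotheses $P_0,P_1$ have the following properties. Huber's tests satisfy $r(t)\,\mathbb E_Q\tau_t\le\log(1/\alpha)+1$ for all $t<\bar t$ and i.i.d. data from any $Q\in B(P_1,t)$. In contrast, every stopping time with $P_0(\tau<\infty)\le\alpha$ satisfies

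$$\sup_{\epsilon\le t<\bar t}\ \sup_{Q\in B(P_1,t)}r(t)\,\mathbb E_Q\tau\ge\log(1/\alpha)+\log\log(1/\epsilon)-c.$$

Moreover, $P_0(\tau^*<\infty)\ge e^{-c}\alpha\log(1/\epsilon)$.

(b) For each fixed $\alpha\in(0,1)$, we have $\sup_{P_0,P_1}P_0(\tau^*<\infty)\to1$ as $\epsilon\to0$.

Part (a) applies to any sequential procedure with a data-dependent radius: take $\tau$ to be its first rejection at any radius. Together with Theorem 3.1, it also shows that the worst-case error of the uncorrected rule is of order exactly $\alpha\log(1/\epsilon)$ in this range. Both theorems are proved in Appendix A.

## 4 Post-hoc e-values when an LFD pair does not exist

Without an LFD pair, the optimal bets at different radii need not be truncations of one statistic. The preceding proofs no longer apply, but the same regret is attainable.

**Theorem 4.1.** Let $\mathcal P_0,\mathcal P_1$ be arbitrary convex sets of distributions, and consider the TV model with $\epsilon\le1/2$. For every $n$, there is a post-hoc e-value with

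$$\operatorname{Reg}_n(F)\le\log\log(2/\epsilon)+6.$$

There is also a post-hoc e-process whose regret at each $n$ is at most this bound plus $2\log(3+\log_2n)$.

By Theorem 3.5, the first bound is minimax optimal up to an additive constant. In this section we write $Pf=\mathbb E_Pf$ and define

$$\Delta=\sup_{0\le\varphi\le1}\Big\{\inf_{Q\in\mathcal P_1}Q\varphi-\sup_{P\in\mathcal P_0}P\varphi\Big\}.$$

The following lemma, proved in Appendix A, supplies nearly optimal bets with controlled range.

**Lemma 4.2.** If $r(t)>0$, then $t<\Delta/2$. Moreover, for every $\delta>0$ there is a measurable $f$, with infimum $a$ and supremum $b$, such that

$$\sup_{P\in\mathcal P_0}Pf+t(b-a)\le1,\qquad \inf_{Q\in\mathcal P_1}Q\log f-t\log(b/a)\ge r(t)-\delta,\tag{6}$$

$$t/4\le a\le1\le b\le1/t,\qquad \Delta-2t\le b-a\le2(\Delta-2t)/t^3.\tag{7}$$

*Proof of Theorem 4.1.* Fix an integer $N\ge1$ and set $t_0=\epsilon$. While $r(t_j)>2/N$, take $f_j,a_j,b_j$ from Lemma 4.2 at $t_j$ with $\delta=1/N$, and put

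$$d_j=b_j-a_j,\qquad \gamma_j=d_j+\log(b_j/a_j),\qquad t_{j+1}=t_j+\frac1{N\gamma_j},\qquad g_j=f_je^{-(t_{j+1}-t_j)d_j}.$$

The $\gamma_j$ are bounded by (7), so this construction stops at some $t_m$. Let $W_{n,t}=\prod_{i\le n}g_j(X_i)$ for $t\in[t_j,t_{j+1})$, and $W_{n,t}=1$ for $t\ge t_m$.

A TV perturbation of size $s$ changes a mean by at most $s$ times the range of the function. Thus (6) gives

$$Pg_j\le e^{-(t_{j+1}-s)d_j}\quad(P\in\mathcal P_0^s),\qquad Q\log g_j\ge r(t_j)-2/N>0\quad(Q\in\mathcal P_1^{t_{j+1}}).\tag{8}$$

In particular, $r(t_{j+1})>0$, so $t_{j+1}<\Delta/2$. Since $r$ is nonincreasing, we also obtain $\mathbb E_{\mathbf Q}\log W_{n,t}\ge nr(t)-2$ for all $t\ge\epsilon$, $n\le N$ and $\mathbf Q\in\mathcal H_1^t$.

Fix a true radius $s\ge\epsilon$. By (8), $M^j_n=e^{n(t_{j+1}-s)d_j}\prod_{i\le n}g_j(X_i)$ is a test supermartingale for $\mathcal H_0^s$. For $n\ge N/2$,

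$$\sup_{t\ge s}W_{n,t}\le1+\sum_{j:\,t_{j+1}>s}w_jM_n^j,\qquad w_j=e^{-N(t_{j+1}-s)d_j/2}.\tag{9}$$

We claim that $1+\sum w_j\le21\log(2/\epsilon)$. At most one index in the sum has $t_j<s$, and it contributes at most one. For the others,

$$w_j\le\int_{t_j-s}^{t_{j+1}-s}N\gamma_je^{-Nud_j/2}\,du.$$

If $d_j\le1/2$, then $a_j\ge1/2$ and $\gamma_j\le3d_j$. Otherwise, use $\gamma_j\le d_j+2\log(2/\epsilon)$. In both cases the integrand is at most

$$3Nd_je^{-Nud_j/2}+2N\log(2/\epsilon)e^{-Nu/4}.$$

The second term has total integral at most $8\log(2/\epsilon)$.

For the first term, put $\ell=\Delta-2s$. The intervals of integration are disjoint and lie in $[0,\ell/2]$. For $u\le\ell/4$, (7) gives $d_j\in[\ell/2,2\ell/\epsilon^3]$. Maximizing over $d$ and integrating directly yields

$$\int_0^\infty\sup_{d'\le d\le d''}Nde^{-Nud/2}\,du=2+\frac2e\log\frac{d''}{d'}.$$

For $\ell/4<u\le\ell/2$, use $Nde^{-Nud/2}\le2/(eu)$. The first term therefore contributes at most $6+(6/e)\log(8/\epsilon^3)$. Altogether,

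$$1+\sum w_j\le8+15\log(2/\epsilon)\le21\log(2/\epsilon).$$

For a fixed $n$, take $N=n$ and $F=W/\{21\log(2/\epsilon)\}$. This is a post-hoc e-value by (9), and $2+\log21<6$ gives the regret bound.

For an e-process, use $N=2^k$ at the times $n$ with $\lceil\log_2n\rceil=k$, and divide by a further factor $(k+1)(k+2)$. The sum over $k\ge0$ of the correspondingly normalized right sides of (9) is a nonnegative supermartingale. It starts at or below one and dominates $\sup_{t\ge s}F_{n,t}$. ∎

## 5 Conclusion

The contamination level in Huber's test can be selected after seeing the data. With sample size and significance level fixed, the usual threshold remains valid. For e-values and e-processes under an LFD pair, the minimax cost is $\log\log(1/\epsilon)+O(1)$ nats in the TV model and $\frac12\log(1/\epsilon)+O(1)$ nats in the contamination model. Dividing Huber's statistic by a constant attains both.

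We have not determined whether the extra $\log\log n$ term in Theorem 4.1 is necessary. We also leave open the sharp cost for sequential tests with fixed $\alpha$ in the contamination model, which may be smaller than the cost for e-values.

## Appendix A. Mathematical details

Write $\rho(Q,Q')=\int\sqrt{dQ\,dQ'}$ for the Hellinger affinity. The lower bounds use a standard redundancy argument; compare Haussler and Opper [7].

**Lemma A.1.** Let $F\ge0$ satisfy $\mathbb E_PF\le1$. Suppose that $Q_1,\dots,Q_J$ have finite divergence from $P$ and that $\sum_k\rho(Q_j,Q_k)\le A$ for all $j$. Then some $j$ satisfies

$$\mathbb E_{Q_j}\log F\le D_{\rm KL}(Q_j,P)-\log J+2\log A.$$

*Proof.* Let $\bar Q$ be the average of the $Q_j$, and let $q_j$ be their densities. The variational inequality for relative entropy gives

$$\frac1J\sum_j\mathbb E_{Q_j}\log F\le D_{\rm KL}(\bar Q,P)=\frac1J\sum_j\{D_{\rm KL}(Q_j,P)-D_{\rm KL}(Q_j,\bar Q)\}.$$

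By Jensen's inequality,

$$\log J-D_{\rm KL}(Q_j,\bar Q)=\mathbb E_{Q_j}\log\sum_k\frac{q_k}{q_j}\le2\,\mathbb E_{Q_j}\log\sum_k\sqrt{\frac{q_k}{q_j}}\le2\log A.\qquad∎$$

**A pair with signal at many scales.** Let $J=\lfloor\log_{16}(1/\epsilon)\rfloor-1$ and $20\le\lambda\le\epsilon^{-1/2}$. For $i\ge1$, set

$$h_i=\epsilon(1-1/\lambda)^{i-1},\qquad \sigma_i=2^{-\min(i,J+1)},\qquad m_i=h_i/\sigma_i^2.$$

Then $\sum_i m_i\le4^{J+1}\lambda\epsilon\le1$. On two-point blocks $\{(i,+),(i,-)\}$, define

$$P_0(i,\pm)=m_i/2,\qquad P_1(i,\pm)=m_i(1\pm\sigma_i)/2,$$

and put the remaining mass at a common extra point. For $1\le j\le J$, let $Q_j$ agree with $P_0$ on blocks $i\le j$ and with $P_1$ elsewhere. Put $K_j=D_{\rm KL}(Q_j,P_0)$ and

$$t_j=D_{\rm TV}(Q_j,P_1)=\sum_{i\le j}2^{i-1}h_i.$$

Successive summands have ratio at least $1.9$, so $\epsilon\le t_j\le h_{j+1}/\sigma_{j+1}$. Summing over blocks gives

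$$\tfrac12\lambda h_{j+1}\le K_j\le\chi^2(Q_j,P_0)=\lambda h_{j+1},\qquad \rho(Q_j,Q_k)\le e^{-(k-j)h_{k+1}/8}\quad(j<k).\tag{10}$$

Here we used Pinsker's inequality within each block, and $(\sqrt{1+\sigma}+\sqrt{1-\sigma})/2\le1-\sigma^2/8$.

The function $f=dQ_j/dP_0$ takes values in $[1-\sigma,1+\sigma]$, where $\sigma=\sigma_{j+1}\le1/4$, and $\mathbb E_{P_1}\log f=K_j$. Hence $fe^{-2\sigma t_j}$ is an e-value for the TV ball $B(P_0,t_j)$. The range of $\log f$ has length at most $3\sigma$. Therefore

$$r(t_j)\ge K_j-5\sigma t_j\ge K_j-5h_{j+1}\ge\lambda h_{j+1}/4.\tag{11}$$

Finally, $L\le3/2$. Wald's identity and (3) give

$$r(t)\,\mathbb E_Q\tau_t\le\log(1/\alpha)+1\qquad(t<\bar t,\ Q\in B(P_1,t)).\tag{12}$$

**Proof of Theorem 3.5.** In both models we apply Lemma A.1 to $n$-fold products and to $\sup_{t\ge\epsilon}F_{n,t}$, which is an e-value under $P_0^n$.

*TV model.* Use the pair above with $\lambda=J$ and $n=\lceil1/\epsilon\rceil$. Since $h_{k+1}\ge\epsilon/4$ for $k\le J$, (10) gives $\rho(Q_j^n,Q_k^n)\le e^{-|j-k|/32}$. Thus some $j$ satisfies

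$$\mathbb E_{Q_j^n}\log F_{n,t_j}\le nK_j-\log J+O(1).$$

By (11), $nK_j\le nr(t_j)+10$. The regret is therefore at least $\log J-O(1)$.

*Contamination model.* Let $P_0=\operatorname{Ber}(4\epsilon)$ and $P_1=\operatorname{Ber}(0)$. For $1\le j\le\lfloor\epsilon^{-1/2}\rfloor$, now put $t_j=\epsilon+j\epsilon^{3/2}\le2\epsilon$ and $Q_j=\operatorname{Ber}(t_j)\in B(P_1,t_j)$. At radius $t_j$, the LFD pair is $(\operatorname{Ber}(4\epsilon(1-t_j)),Q_j)$, and $r(t_j)$ is the divergence of its second member from its first. For $\epsilon\le1/8$,

$$D_{\rm KL}(Q_j,P_0)-r(t_j)=\int_{4\epsilon(1-t_j)}^{4\epsilon}\frac{p-t_j}{p(1-p)}\,dp\le16\epsilon^2.$$

Also,

$$\rho(Q_j,Q_k)\le1-\tfrac12(\sqrt{t_j}-\sqrt{t_k})^2\le1-(j-k)^2\epsilon^2/16.$$

With $n=\lceil\epsilon^{-2}\rceil$, the sums of affinities are bounded by a universal constant. Lemma A.1 gives regret at least $\log\lfloor\epsilon^{-1/2}\rfloor-O(1)$. ∎

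**Proof of Theorem 3.6.** (a) Use the pair with signal at many scales, with $\lambda=\log(1/\alpha)$. The assertion about Huber's tests is (12). We claim that

$$P_0(\tau<\infty)\le\beta\le\sqrt\alpha\quad\text{and}\quad\max_jr(t_j)\mathbb E_{Q_j}\tau\le T\le2\lambda\quad\Longrightarrow\quad T\ge\log(J/\beta)-O(1).\tag{13}$$

Let a superscript $\tau$ denote the law of the stopped data. Wald's identity and (11) give

$$D_{\rm KL}(Q_j^\tau,P_0^\tau)=K_j\mathbb E_{Q_j}\tau\le T+5h_{j+1}\mathbb E_{Q_j}\tau\le T+40.$$

For $j<k$, take $N=\lfloor1/(4h_{k+1})\rfloor$. By Cauchy–Schwarz and (10),

$$Q_k(\tau\le N)\le\{\beta(1+\lambda h_{k+1})^N\}^{1/2}\le\alpha^{1/8}.$$

Split the affinity of the stopped laws according to whether $\tau>N$. On that event, the stopped data include the first $N$ observations. Applying Cauchy–Schwarz to each part yields

$$\rho(Q_j^\tau,Q_k^\tau)\le\rho(Q_j,Q_k)^N+Q_k(\tau\le N)^{1/2}\le e^{-(k-j)/64}+\alpha^{1/16}.$$

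Since $J\alpha^{1/16}\le1$, the sums of affinities are bounded. Lemma A.1 with $F=\mathbf 1\{\tau<\infty\}/\beta$ proves (13).

Taking $\beta=\alpha$ gives the lower bound on expected stopping times. If the maximum in (13) exceeds $2\lambda$, that bound holds already, because $\lambda\ge\log\log(1/\epsilon)$.

For $\tau^*$, (12) allows $T=\lambda+1$. Its error probability $\beta$ either exceeds $\sqrt\alpha\ge\alpha\log(1/\epsilon)$, or satisfies $\beta\ge e^{-O(1)}\alpha J$ by (13).

(b) We use disjoint time windows, in the manner of Farrell [4]. Take $\lambda=20$, and suppose that $P_0(\tau^*=\infty)\ge p>0$ along a sequence $\epsilon\to0$. For a constant $M>1$, let $I_j=(1/(Mh_{j+1}),M/h_{j+1}]$.

By (10) and Pinsker's inequality, the laws of the data up to the left endpoint under $Q_j$ and $P_0$ are within TV distance $\sqrt{10/M}$. By (11), (12) and Markov's inequality, $\tau^*$ exceeds the right endpoint with $Q_j$-probability at most $(\log(1/\alpha)+1)/(5M)$. Hence $Q_j(\tau^*\in I_j)\ge p/2$ for some $M$ depending only on $p$ and $\alpha$. Cauchy–Schwarz and (10) then give

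$$P_0(\tau^*\in I_j)\ge(p/2)^2e^{-20M}\qquad(1\le j\le J).$$

The $h_j$ decrease geometrically, so arbitrarily many of these windows are disjoint as $J\to\infty$. This is a contradiction. ∎

**Proof of Lemma 4.2.** We first establish a truncation step. Let $h$ be bounded and measurable. For a distribution $P$, move the mass $t$ on which $h$ is smallest to a point where $h$ is almost largest. This shows that

$$\min_{a\in[\inf h,\,\sup h]}\{P(h\vee a)+t(\sup h-a)\}\le\sup_{P'\in B(P,t)}P'h,$$

by taking $a$ to be a $t$-quantile of $h$. The expression in braces is affine in $P$, and convex and continuous in $a$ on a compact interval. Since $\mathcal P_0$ is convex, the minimax theorem [3] lets us exchange $\sup_{P\in\mathcal P_0}$ and $\min_a$. So a single level $a$ bounds the expression by $\sup_{\mathcal P_0^t}Ph$ for all $P\in\mathcal P_0$.

Let $\psi$ be the identity, or the logarithm if $\inf h>0$. Apply the same argument to $-\psi(h\vee a)$ and $\mathcal P_1$. We obtain a truncation $f=(h\vee a)\wedge b$, with infimum $a$ and supremum $b$, such that

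$$\begin{aligned}\sup_{\mathcal P_0}Pf+t(b-a)&\le\sup_{\mathcal P_0^t}Ph,\\ \inf_{\mathcal P_1}Q\psi(f)-t\{\psi(b)-\psi(a)\}&\ge\inf_{\mathcal P_1^t}Q\psi(h).\end{aligned}\tag{14}$$

Now suppose $r(t)>0$. Then $t<1/2$, since otherwise the neighbourhoods intersect. Contamination by point masses shows that every e-value for $\mathcal P_0^t$ is at most $1/t$. It also shows that an e-value with positive worst-case growth is bounded away from zero.

We may assume $\delta\le r(t)/2$. Applying (14) with $\psi=\log$ to a $\delta$-optimal e-value gives (6). Let $G\ge r(t)/2$ denote the left side of the second inequality in (6). Positivity of $G$ forces $b>1$. The first inequality gives $1-a\ge t(b-a)$, and hence $a\le1$ and $b\le1/t$.

If $a<t/4$, replace $f$ by $(1-t)f+t$. This preserves the first inequality in (6) and changes $G$ by at least $\log(1-t)+t\log(t/a)\ge0$. We may thus assume $a\ge t/4$.

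It remains to bound $d=b-a$. Let $H(x)=x-1-\log x\ge0$. The infimum of $Qf$ over $\mathcal P_1^t$ is approached by laws that put mass $t$ where $f$ is arbitrarily close to $a$. All these laws have $Q\log f\ge G$. Since $f=1+\log f+H(f)$,

$$\inf_{\mathcal P_1^t}Qf-\sup_{\mathcal P_0^t}Pf\ge G+tH(a)\ge G+t(1-a)^2/2\ge G+t^3d^2/2.$$

Apply (14) to $f$ with $\psi$ the identity. The resulting truncation has range at most $d$, so the definition of $\Delta$ implies $\Delta>2t$ and

$$d(\Delta-2t)\ge G+t^3d^2/2.\tag{15}$$

This gives the upper bound on $d$.

Finally, for $0\le\varphi\le1$ and $\xi=4(\Delta-2t)$, Hoeffding's lemma shows that

$$\exp\Big\{\xi\Big(\varphi-\sup_{\mathcal P_0}P\varphi-t\Big)-\xi^2/8\Big\}$$

is an e-value for $\mathcal P_0^t$. Optimizing over $\varphi$ gives $r(t)\ge2(\Delta-2t)^2$. Hence $G\ge(\Delta-2t)^2$, and (15) yields $d\ge\Delta-2t$. ∎
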